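\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\Nc}{\mathscr{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\class}{\mathbb{C}(\bm{\alpha})}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Almost Everywhere Optimum Multi-Decision Sequential Rules for Gaussian Autoregressions with Explosive Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

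\begin{document}
\maketitle

\begin{abstract}
We consider sequential tests of finitely many closed semialgebraic hypotheses about a Gaussian vector autoregression started at zero, with no stability assumption, as the error probabilities vanish at comparable logarithmic rates. If the explosive roots of the true model are simple, a test tailored to that model attains the Kullback--Leibler bound. We show that in general no single test attains this bound at all parameter points, even for a scalar autoregression of order two, and we find the bound that replaces it. For each explosive root $\rho$, the information against a competing model must be reduced by $(k-1/m)\log|\rho|$, where $k$ is the number of Jordan blocks of that model at $\rho$ and $m$ is the size of the smallest one. An explicit mixture test, whose prior depends on the model being rejected, achieves the reduced rate for all moments of the sample size at every point with simple explosive roots. Along sufficiently fast sequences of error levels, no test does better outside a Lebesgue null set. The standard mixture, adaptive and generalized likelihood ratio tests can all miss this rate, and the first two may never stop.
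\end{abstract}

\section{Introduction}

Suppose that observations $X_1,X_2,\dots$ arrive one at a time, and let $p_{\theta,n}$, $\theta\in\Theta$, be the density of the first $n$ of them. For two simple hypotheses and i.i.d.\ data, Wald's sequential probability ratio test (SPRT) \cite{Wald} minimizes both expected sample sizes \cite{WW}. For composite hypotheses $\Hyp_j:\theta\in\Theta_j$ the counterpart of this property is asymptotic. Rejecting $\Hyp_j$ with error probability $\alpha$ takes about $|\log\alpha|/I_j(\theta)$ observations, where $I_j(\theta)$ is the Kullback--Leibler distance from $\theta$ to $\Theta_j$, and in regular models one test achieves this for all $\theta$ at once. See Chernoff \cite{Chernoff}, Kiefer and Sacks \cite{KS}, Lai \cite{Lai88} and Pavlov \cite{Pavlov}. The standard tests are built from the statistics
\begin{equation}\label{classical}
\frac{f_n}{\sup_{\vt\in\Theta_j}p_{\vt,n}},
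\end{equation}
where $f_n$ is a mixture of the likelihoods, an adaptive (plug-in) likelihood in the manner of Robbins and Siegmund \cite{RS74}, or the maximized likelihood. The last choice gives the generalized likelihood ratio (GLR). The first two also underlie universal inference \cite{WRB}.

Lai \cite{Lai81} and Tartakovsky \cite{T98} developed the theory of simple hypotheses for dependent data. Tartakovsky \cite{T24} proved that the matrix mixture SPRT (MMSPRT) and the adaptive matrix SPRT (AMSPRT) are uniformly asymptotically optimal for composite hypotheses, provided that all log-likelihood ratios grow on one deterministic scale and satisfy $r$-complete convergence conditions. That work is motivated in part by strongly nonstationary data such as epidemics. However, its example on autoregressive coefficients is confined to compact subsets of the stability region. Outside that region some parameters are learned exponentially fast and others at the usual speed. The question is whether uniform optimality survives there, and if not, what the best possible performance is.

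The following example shows the difficulty. Let a scalar autoregression of order two have real roots $\rho$ and $\mu$ with $|\rho|>1>|\mu|$. After $n$ observations $\rho$ is known to within $|\rho|^{-n}$. A competing model with a double root at $\rho'$ leaves residuals of size $|\rho-\rho'|^2|\rho|^n$, so it fits the exponential trend whenever $|\rho-\rho'|\le|\rho|^{-n/2}$. One competing model therefore has to be rejected in favor of about $|\rho|^{n/2}$ mutually distinguishable alternatives, which must share one error probability. This costs $\frac12\log|\rho|$ units of information per observation.

In the present paper we determine this cost for Gaussian vector autoregressions of any order and dimension, with unknown covariance and closed semialgebraic hypotheses. The correct rate is
\begin{equation}\label{mainrate}
J_j(\theta)=\inf_{\vt\in\Theta_j}\Big\{I(\theta,\vt)-\sum_{|\rho|>1}\Big(k_\rho(\vt)-\frac1{m_\rho(\vt)}\Big)\log|\rho|\Big\}.
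\end{equation}
The sum is over the explosive roots of $\theta$, $k_\rho(\vt)$ is the number of Jordan blocks of the companion matrix of $\vt$ at $\rho$, and $m_\rho(\vt)$ is the size of the smallest one. Theorem~\ref{Th:LBae} shows that no sequence of tests, with error levels decreasing fast enough, beats \eqref{mainrate} on a set of positive Lebesgue measure. Theorem~\ref{Th:UB} gives a test that achieves \eqref{mainrate} at every $\theta$ whose explosive roots are simple. At each such point taken separately, the optimal rate is still $I_j(\theta)$. Hence uniformly optimal tests do not exist in general (Theorem~\ref{Th:AO}), and the price of not knowing $\theta$ can be an arbitrarily large factor (Example~2). Section~\ref{s:classical} shows how the three tests based on \eqref{classical} fall short. This does not contradict \cite{T24}, whose conditions fail in these models.

For ergodic finite Markov chains and compact hypotheses, the Kullback--Leibler rate is attained by one test \cite{Sethi}. For i.i.d.\ data and nonparametric null hypotheses, Ram and Ramdas \cite{RR}, Ramdas \cite{Ramdas} and Degenne and Serr\'e \cite{DS} showed that the optimal rate may be smaller than $I_j(\theta)$. That loss is present even when the alternative is known, and on dominated i.i.d.\ models one test attains the smaller rate everywhere \cite{DS}. The loss found here is due entirely to not knowing the alternative. Least squares is consistent for all scalar autoregressions \cite{LW}, but can fail for vector ones with repeated explosive roots \cite{Anderson,PM}. Our loss occurs already in the scalar case.

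Several ideas are borrowed. Bounds that hold outside a null set of superefficiency go back to Le Cam \cite{LeCam}, and our way of deriving them from a mixture follows Rissanen \cite{Rissanen}, Barron and Hengartner \cite{BH}, and Ploberger and Phillips \cite{PP}. Priors that accumulate near the null value appear in \cite{RS70}, and infima of martingales indexed by the null model in \cite{RRLK}. The volume exponent in Lemma~\ref{Lem:mass} is of the kind studied in singular learning theory \cite{Watanabe}.

\section{Problem formulation}

\subsection{Model and class of tests}

Let $X_t\in\R^q$ satisfy
\[
X_t=\sum_{k=1}^pA_kX_{t-k}+\xi_t=AY_{t-1}+\xi_t,\qquad t\ge1,
\]
where $X_t=0$ for $t\le0$, the $\xi_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$, $A=(A_1,\dots,A_p)$, and $Y_t\in\R^{pq}$ stacks $X_t,\dots,X_{t-p+1}$. The parameter space $\Theta$ consists of all $\theta=(A,\Sigma)$ with $\Sigma$ positive definite. ``Almost every'' (a.e.) refers to Lebesgue measure on $\Theta$. A second parameter point is written $\vt=(B,S)$. With $D=A-B$ and the residuals $e_t=X_t-BY_{t-1}=\xi_t+DY_{t-1}$, the log-likelihood ratio is
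\begin{equation}\label{LLR}
\lambda_{\theta,\vt}(n)=\log\frac{p_{\theta,n}}{p_{\vt,n}}=\frac12\sum_{t=1}^n\big(e_t^\top S^{-1}e_t-\xi_t^\top\Sigma^{-1}\xi_t\big)+\frac n2\log\frac{\det S}{\det\Sigma}.
\end{equation}

The hypotheses $\Hyp_i:\theta\in\Theta_i$, $i\in\Nc_0=\{0,\dots,N\}$, are given by disjoint nonempty closed subsets of $\Theta$. The rest of $\Theta$ is the indifference zone. Put $\Nc(\theta)=\{i\}$ for $\theta\in\Theta_i$, and $\Nc(\theta)=\Nc_0$ in the indifference zone. A test $\Dsf=(T,d)$ consists of a stopping time and a decision taken on $\{T<\infty\}$, and may be randomized. Let
\[
\class=\Big\{\Dsf:\ \sup_{\theta\in\Theta_i}\Pb_\theta(d=j)\le\alpha_{ij}\ \text{ for all } i\ne j\Big\}.
\]
Write $\alpha_{\max}=\max\alpha_{ij}$ and $a=|\log\alpha_{\max}|$. All limits in $\bm\alpha$ are taken so that
\begin{equation}\label{regime}
a\to\infty,\qquad |\log\alpha_{ij}|\sim c_{ij}\,a,\qquad 1\le c_{ij}<\infty .
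\end{equation}
Fix any $r\ge1$. As in \cite{T24}, a family of tests $(T_*,d_*)\in\class$ is \emph{asymptotically optimal at} $\theta$ if
\begin{equation}\label{AO}
\Eb_\theta[T_*^r]\sim\inf_{\Dsf\in\class}\Eb_\theta[T^r],
\end{equation}
and \emph{uniformly} asymptotically optimal if this holds for all $\theta$.

\subsection{Roots and information numbers}

Let $L$ be the companion matrix of $A$ and $V=(\Id,0,\dots,0)^\top$, so that $Y_t=LY_{t-1}+V\xi_t$. Put
\[
A(z)=z^p\Id-\sum_{k=1}^pA_kz^{p-k},\qquad \chi_A(z)=\det A(z)=\det(z-L),
\]
and let $u(z,v)$ stack $z^{p-1}v,\dots,zv,v$. Direct calculation gives
\begin{gather*}
A(z)v=z^pv-Au(z,v),\qquad (z-L)u(z,v)=VA(z)v,\\
G(z):=B(z)A(z)^{-1}=\Id+D(z-L)^{-1}V .
\end{gather*}
The vectors $u(z,v)$ span the whole complex state space. Hence, for a row vector $b$,
\begin{equation}\label{control}
b(z-L)^{-1}V\equiv0\quad\Longrightarrow\quad b=0 .
\end{equation}

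Let $\Rc$ be the set of \emph{explosive} roots of $\chi_A$, those with $|\rho|>1$, and let $\Rc^+$ consist of those with $\operatorname{Im}\rho\ge0$. Let $h=h(\theta)$ be the sum of $\log|\rho|$ over the explosive roots, counted with multiplicity. We call $\theta$ \emph{regular} if its explosive roots are simple, and \emph{generic} if in addition it has no root on the unit circle. The discriminant of $\chi_A$ and the resultant of $\chi_A(z)$ and $z^{pq}\chi_A(1/z)$ are nonzero polynomials in $A$. So a.e.\ $\theta$ is generic and satisfies $\chi_A(1/\rho)\neq0$ for all $\rho\in\Rc$.

Let $\theta$ be regular and $\rho\in\Rc$. Let $\K_\rho$ be the real field if $\rho$ is real and the complex field otherwise. Choose a unit vector $v_\rho\in\K_\rho^q$ with $A(\rho)v_\rho=0$, taking $v_{\bar\rho}=\bar v_\rho$. Then $u_\rho=u(\rho,v_\rho)$ is an eigenvector of $L$, and $Du_\rho=B(\rho)v_\rho$. Let $\tilde u_\rho$ be the left eigenvector with $\tilde u_\rho u_\rho=1$. By \eqref{control}, $\tilde u_\rho V\ne0$. We shall often use that the $|\Rc|$ real vectors formed by the real parts and the nonzero imaginary parts of the $u_\rho$, $\rho\in\Rc^+$, are linearly independent.

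Write $\oint$ for the average over the unit circle, and define
\[
I^\circ(\theta,\vt)=\frac12\Big[\oint\tr(S^{-1}G\Sigma G^*)-q+\log\frac{\det S}{\det\Sigma}\Big].
\]
The Kullback--Leibler rate is $I(\theta,\vt)=I^\circ(\theta,\vt)$ if $B(\rho)v_\rho=0$ for all $\rho\in\Rc$, and $I(\theta,\vt)=\infty$ otherwise. The residue of $G$ at $\rho$ is $Du_\rho\tilde u_\rho V$, so $I$ is finite exactly when $G$ has no pole in $|z|\ge1$. In that case $G(z)=\sum_{l\ge0}G_lz^{-l}$ with $G_0=\Id$, the matrices $G_l=DL^{l-1}V$ decay geometrically, and
\begin{equation}\label{MA}
e_t=\sum_{l<t}G_l\xi_{t-l},\qquad \oint G\Sigma G^*=\sum_{l\ge0}G_l\Sigma G_l^\top .
\end{equation}

Suppose that $I(\theta,\vt)<\infty$. Then every $\rho\in\Rc$ is an eigenvalue of the companion matrix of $B$. Let $k_\rho=k_\rho(\vt)$ be the number of its Jordan blocks at $\rho$, and let $m_\rho=m_\rho(\vt)$ be their smallest size. The block sizes are the positive exponents in the local Smith form of $B(z)$ at $\rho$ \cite{GLR}. Consequently,
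\begin{equation}\label{Smith}
k_\rho=\dim\ker B(\rho),\qquad m_\rho=\min\{\operatorname{ord}_\rho f:\ f\text{ is a minor of $B(z)$ of size }q-k_\rho+1\}.
\end{equation}
Define
\[
\kappa(\theta,\vt)=\sum_{\rho\in\Rc}\Big(k_\rho-\frac1{m_\rho}\Big)\log|\rho|,\qquad J(\theta,\vt)=I(\theta,\vt)-\kappa(\theta,\vt),
\]
and set $J=\infty$ where $I=\infty$. Since $k_\rho\le q$ and $m_\rho\le pq$,
\begin{equation}\label{kappabound}
0\le\kappa(\theta,\vt)\le\Big(q-\frac1{pq}\Big)h .
\end{equation}
Finally, let $I_j(\theta)$ and $J_j(\theta)$ be the infima of $I(\theta,\vt)$ and $J(\theta,\vt)$ over $\vt\in\Theta_j$. With $1/\infty=0$ and $1/0=\infty$, put
\begin{equation}\label{F}
F^I(\theta)=\min_{i\in\Nc(\theta)}\max_{j\ne i}\frac{c_{ji}}{I_j(\theta)},\qquad
F^J(\theta)=\min_{i\in\Nc(\theta)}\max_{j\ne i}\frac{c_{ji}}{J_j(\theta)} .
\end{equation}
Then $F^I\le F^J$, and the two vanish at the same points.

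\begin{lemma}\label{Lem:info}
Let $\theta$ be regular. The functions $I(\theta,\cdot)$ and $J(\theta,\cdot)$ are nonnegative and have compact sublevel sets. If $\vt\ne\theta$, then $I(\theta,\vt)>0$. Also $J(\theta,\vt)>0$, provided that $q=1$ or $\chi_A(1/\rho)\ne0$ for all $\rho\in\Rc$. In particular, $F^J(\theta)<\infty$ for a.e.\ $\theta$.
\end{lemma}

\begin{proof}
For integers $s\ge1$ define
\[
\Psi(z)=\begin{pmatrix}\Id\\(z-L)^{-1}V\end{pmatrix},\qquad
\omega_s=\frac{s}{s+1}\cdot\frac{s|\chi_A|^2}{1+s|\chi_A|^2},\qquad
\Gamma_s=\oint\omega_s\Psi\Sigma\Psi^* .
\]
The real matrix $\Gamma_s$ is finite because $\chi_A\Psi$ is a polynomial, and it is positive definite by \eqref{control}. Put
\[
I^{(s)}(\vt)=\frac12\Big[\tr\big(S^{-1}(\Id,D)\Gamma_s(\Id,D)^\top\big)-q+\log\frac{\det S}{\det\Sigma}\Big]-\frac1s .
\]
These continuous functions increase to $I^\circ(\theta,\cdot)$, since $G=(\Id,D)\Psi$. The trace is at least $c\tr(S^{-1})+c\tr(S^{-1}DD^\top)$ for some $c>0$. Hence an upper bound on $I^{(s)}$ confines the eigenvalues of $S$ to a compact subset of $(0,\infty)$, and then bounds $D$. Thus $\{I(\theta,\cdot)\le K\}$ is the intersection of the decreasing compact sets
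\begin{equation}\label{Cs}
\Cc_s=\big\{\vt:\ I^{(s)}(\vt)\le K,\ \ |B(\rho)v_\rho|\le1/s\ \text{ for all }\rho\in\Rc\big\}.
\end{equation}
By \eqref{Smith}, a small change of $B$ within $\{I<\infty\}$ either decreases $k_\rho$, or keeps $k_\rho$ and does not increase $m_\rho$. In both cases $k_\rho-1/m_\rho$ does not increase. So $\kappa$ is upper semicontinuous and bounded, and $J(\theta,\cdot)$ has compact sublevel sets too.

Let $I(\theta,\vt)<\infty$. By \eqref{MA}, $I$ is the divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,S)$ plus $\frac12\sum_{l\ge1}\tr(S^{-1}G_l\Sigma G_l^\top)$. It is therefore positive unless $\vt=\theta$. Put $\Omega=S^{-1/2}G\Sigma G^*S^{-1/2}$. Jensen's formula gives $\oint\log|\det G|=h(\vt)-h(\theta)$, whence
\[
I=h(\vt)-h(\theta)+\frac12\oint(\tr\Omega-\log\det\Omega-q).
\]
The integrand is nonnegative, and
\[
h(\vt)-h(\theta)\ge\sum_{\rho\in\Rc}(k_\rho m_\rho-1)\log|\rho|\ge\sum_{\rho\in\Rc}\frac{k_\rho m_\rho-1}{m_\rho}\log|\rho|=\kappa .
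\]
So $J\ge0$. Suppose that $J=0$ and $\vt\ne\theta$. Then $\kappa=I>0$ and equality holds above, so some $\rho$ has $m_\rho=1$ and $k_\rho\ge2$. This is impossible if $q=1$. Moreover $\Omega=\Id$ on the circle, so $\chi_B(z)\chi_B(1/z)$ is a constant multiple of $\chi_A(z)\chi_A(1/z)$. The former has a multiple zero at $\rho$, which forces $\chi_A(1/\rho)=0$. The last assertion follows because the $\Theta_j$ are closed, so that finite infima are attained.
\end{proof}

\section{Asymptotic lower bounds for the sample size}

\subsection{Estimates for the likelihood ratio}

A statement depending on $n$ holds \emph{with overwhelming probability} (w.o.p.) if it holds outside an event of $\Pb_\theta$-probability $O(e^{-cn})$ for some $c>0$. It then holds for all large $n$ almost surely. The letters $c$ and $C$ denote positive constants that do not depend on $n$, nor on a parameter over which uniformity is claimed.

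Fix a bounded, continuous, positive probability density $w$ on $\Theta$, and let $g_n=\int p_{\theta',n}\,w(\theta')\,d\theta'$. For regular $\theta$ and $\delta>0$, define
\[
\Bc_n(\vt,\delta)=\big\{\vt'=(B',S'):\ |\vt'-\vt|\le e^{-\delta n},\ \ |B'(\rho)v_\rho|\le|\rho|^{-n}e^{-\delta n}\ \text{ for all }\rho\in\Rc\big\}.
\]

\begin{lemma}\label{Lem:LLR}
Let $\theta$ be regular and $\delta,\eps>0$.
\begin{enumerate}
\item[(i)] Let $K$ be real and let $O$ be an open set containing $\{I(\theta,\cdot)\le K\}$. Then w.o.p.\ every $\vt$ with $\lambda_{\theta,\vt}(n)\le Kn$ lies in $O$ and satisfies
\begin{equation}\label{fit}
|B(\rho)v_\rho|\le|\rho|^{-n}e^{\delta n}\quad\text{for all }\rho\in\Rc .
\end{equation}
\item[(ii)] If $I(\theta,\vt)<\infty$, then w.o.p.\ $\lambda_{\theta,\vt'}(n)\le n(I(\theta,\vt)+\eps)$ for all $\vt'\in\Bc_n(\vt,\delta)$, and in particular for $\vt'=\vt$.
\item[(iii)] W.o.p.\ $g_n\le p_{\theta,n}\,e^{-n(qh-\eps)}$.
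\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y_t=\sum_{\rho\in\Rc}u_\rho\tilde u_\rho Y_t+Y_t^0$. The centered Gaussian variable $\tilde u_\rho Y_t=\sum_{l\le t}\rho^{t-l}\tilde u_\rho V\xi_l$ has second moment of exact order $|\rho|^{2t}$, while $Y_t^0$ has polynomially bounded variance. Gaussian tail and density bounds show that, for every $\eta>0$, w.o.p.
\begin{equation}\label{gauss}
\begin{gathered}
|\tilde u_\rho Y_{n-pq}|\ge|\rho|^ne^{-\eta n},\qquad \max_{t\le n}|\tilde u_\rho Y_t|\le|\rho|^ne^{\eta n},\\
\max_{t\le n}|Y_t^0|\le e^{\eta n},\qquad \Big|\sum_{t\le n}\xi_t^\top\Sigma^{-1}\xi_t-qn\Big|\le\eta n .
\end{gathered}
\end{equation}

(i) We first prove that for each $s$, w.o.p.,
\begin{equation}\label{LLRlower}
\lambda_{\theta,\vt}(n)\ge nI^{(s)}(\vt)\quad\text{for all }\vt\in\Theta .
\end{equation}
By the Weierstrass and Fej\'er--Riesz theorems there is a real polynomial $\psi$ such that $|\psi|^2$ lies strictly between $\frac s{s+1}\cdot\frac{s}{1+s|\chi_A|^2}$ and $\frac{s}{1+s|\chi_A|^2}$ on the unit circle. Then $\phi=\chi_A\psi=\sum_{l=0}^M\phi_lz^l$ satisfies $(1+\eta)\omega_s\le|\phi|^2\le1$ there, for some $\eta>0$.

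Let $W_t$ stack $\xi_t$ and $Y_{t-1}$, so that $e_t=(\Id,D)W_t$. Put $\widetilde W_t=\sum_l\phi_lW_{t+l}$. We have
\begin{equation}\label{shift}
Y_{t-1+l}=L^lY_{t-1}+\sum_{i=0}^{l-1}L^{l-1-i}V\xi_{t+i},
\end{equation}
and $\phi(L)=0$ by the Cayley--Hamilton theorem. Hence $\widetilde W_t=\sum_{i=0}^M\Psi_i\xi_{t+i}$, where $\sum_i\Psi_iz^i=\phi(z)\Psi(z)$. So $(\widetilde W_t)$ is a stationary $M$-dependent Gaussian sequence with covariance $\oint|\phi|^2\Psi\Sigma\Psi^*\succeq(1+\eta)\Gamma_s$. Splitting it into $M+1$ i.i.d.\ subsequences and applying Cram\'er's bound gives the second inequality in
\[
\sum_{t=1}^nW_tW_t^\top\succeq\sum_{t=1}^{n-M}\widetilde W_t\widetilde W_t^\top\succeq n\Gamma_s\quad\text{w.o.p.}
\]
The first inequality is Parseval's identity together with $|\phi|\le1$. Now \eqref{LLRlower} follows from \eqref{LLR} and \eqref{gauss}.

Next, write $\chi_A(z)/(z-\rho)=\sum_{l<pq}b_lz^l$. Since $\rho$ is simple, $\sum_lb_lL^l=\chi_A'(\rho)u_\rho\tilde u_\rho$. By \eqref{shift},
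\[
\sum_{l<pq}b_l\,e_{n-pq+1+l}=\chi_A'(\rho)\,(\tilde u_\rho Y_{n-pq})\,B(\rho)v_\rho+O\Big((1+|D|)\max_{t\le n}|\xi_t|\Big).
\]
Hence, for every $\eta>0$, w.o.p.\ and uniformly for $\vt$ in a compact set,
\begin{equation}\label{residual}
|B(\rho)v_\rho|\,|\rho|^ne^{-\eta n}\le C\Big(\max_{t\le n}|e_t|+\sqrt n\Big).
\end{equation}
If $\lambda_{\theta,\vt}(n)\le Kn$, then $\vt$ lies in the compact set $\{I^{(1)}\le K\}$ by \eqref{LLRlower}, and \eqref{LLR} gives $\max_t|e_t|\le C\sqrt n$. Thus \eqref{residual} implies \eqref{fit}, for every $\delta>0$. Finally, choose $s$ such that the set \eqref{Cs} is contained in $O$. By \eqref{LLRlower} and \eqref{fit} with small $\delta$, we have $\vt\in\Cc_s$ for large $n$.

(ii) By \eqref{MA}, $(\sum_{t\le n}e_t^\top S^{-1}e_t)^{1/2}$ is a Lipschitz function of $(\xi_1,\dots,\xi_n)$ with a constant independent of $n$. Its mean square is at most $n\oint\tr(S^{-1}G\Sigma G^*)$. Gaussian concentration and \eqref{gauss} prove the claim for $\vt'=\vt$. For $\vt'\in\Bc_n(\vt,\delta)$ the residuals change by
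\[
(B-B')Y_{t-1}=\sum_{\rho\in\Rc}(\tilde u_\rho Y_{t-1})B'(\rho)v_\rho+(B-B')Y_{t-1}^0 .
\]
W.o.p.\ this is $O(e^{-\delta n/2})$ uniformly in $t\le n$ and $\vt'$. Since also $|S'-S|\le e^{-\delta n}$, the right-hand side of \eqref{LLR} changes by $o(n)$.

(iii) We have $g_n/p_{\theta,n}=\int e^{-\lambda_{\theta,\vt}(n)}w(\vt)\,d\vt$. Part (i) with $K=-\eps/2$ and $O=\varnothing$ bounds the exponential by $e^{\eps n/2}$. Part (i) with $K=qh$ and a bounded $O$ shows that the exponential is at most $e^{-nqh}$ outside the set of $\vt\in O$ with $|Du_\rho|\le|\rho|^{-n}e^{\delta n}$ for all $\rho\in\Rc$. By linear independence, this set has measure at most $Ce^{-n(qh-pq^2\delta)}$. Take $\delta$ small.
\end{proof}

\subsection{The bound at a single point}

Let $f_n$ and $\bar f_n$ be densities of $(X_1,\dots,X_n)$, where $\bar f_n$ is a mixture over $\Theta_j$. Write $\Pb_f$ for probability under $f_n$. For $\Dsf\in\class$, $i\neq j$ and real $b$, a change of measure gives
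\begin{equation}\label{change}
\Pb_f\big(T\le n,\ d=i,\ f_n\le e^b\bar f_n\big)\le e^b\alpha_{ji}.
\end{equation}
The following bound is the classical one; compare \cite[Theorem 3.1]{T24}.

\begin{thm}\label{Th:LBpoint}
For every regular $\theta$,
\[
\liminf_{\alpha_{\max}\to0}\ \inf_{\Dsf\in\class}\Eb_\theta[(T/a)^r]\ge F^I(\theta)^r .
\]
\end{thm}

\begin{proof}
Let $0<y<F^I(\theta)$ and $n=\lfloor ya\rfloor$. For each $i\in\Nc(\theta)$ there are $j\ne i$, $\vt\in\Theta_j$ and $x>I(\theta,\vt)$ with $xy<c_{ji}$. Apply \eqref{change} with $f_n=p_{\theta,n}$, $\bar f_n=p_{\vt,n}$ and $b=xn$. By Lemma~\ref{Lem:LLR}(ii), $\Pb_\theta(T\le n,d=i)\to0$ uniformly over $\class$. For $i\notin\Nc(\theta)$ this probability is at most $\alpha_{\max}$. So $\Pb_\theta(T>ya)\to1$ uniformly over $\class$. Apply Markov's inequality and let $y\uparrow F^I(\theta)$.
\end{proof}

\subsection{The bound at almost every point}

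We now assume that the hypotheses are \emph{semialgebraic}, that is, finite Boolean combinations of sets given by polynomial inequalities. Call a set or map \emph{definable} if it is described by a first-order formula over the real field with the exponential function. This structure is o-minimal \cite{Wilkie}, which has two consequences \cite[Chapters 6 and 7]{vdD}.
\begin{enumerate}
\item[(D1)] A definable subset of a product space contains the graph of a definable map defined on its projection.
\item[(D2)] A definable map is Borel. It is continuously differentiable on an open subset of its domain whose complement in the domain is a null set.
\end{enumerate}

The next lemma constructs a least favorable mixture over $\Theta_j$.

\begin{lemma}\label{Lem:LF}
Let $\Theta_j$ be closed and semialgebraic. There is a probability measure on $\Theta_j$ whose mixture densities $g_{j,n}$ have the following property. For a.e.\ $\theta$ and every $x>J_j(\theta)$, w.o.p.\ $g_n\le e^{xn}g_{j,n}$.
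\end{lemma}

\begin{proof}
Let $\theta$ be generic. Then $I(\theta,\vt)<\infty$ if and only if $Du_\rho=0$ for all $\rho\in\Rc$. In that case $\oint G\Sigma G^*=\Sigma+D\Gamma D^\top$, where $\Gamma$ is the unique solution of
\[
\Gamma=\Pi(L\Gamma L^\top+V\Sigma V^\top)\Pi^\top,\qquad \Pi=\Id-\sum_{\rho\in\Rc}u_\rho\tilde u_\rho .
\]
Together with \eqref{Smith}, this shows that $J$ is definable for generic $\theta$. Let $\mathcal V$ be the set of generic $\theta$ with $J_j(\theta)<\infty$. By Lemma~\ref{Lem:info} and (D1) there is a definable map $\vt_j:\mathcal V\to\Theta_j$ with $J(\theta,\vt_j(\theta))=J_j(\theta)$. Extend it by a constant outside $\mathcal V$, and put
\[
g_{j,n}=\int p_{\vt_j(\theta'),n}\,w(\theta')\,d\theta' .
\]
Order the explosive roots lexicographically by their real and imaginary parts. By (D2), a.e.\ $\theta\in\mathcal V$ has a neighborhood in $\Theta$, contained in $\mathcal V$, on which $\vt_j$ and the ordered roots are continuously differentiable and the integers $k_\rho,m_\rho$ of $\vt_j$ are constant. Fix such a $\theta$ and write $\vt=\vt_j(\theta)=(B,S)$. For $\theta'$ near $\theta$, write $\vt_j(\theta')=(B',S')$ and let $\rho'$ be the root of $\theta'$ near $\rho$.

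Let $\Xi_\rho$ be the matrix that selects $q-k_\rho$ linearly independent rows of $B(\rho)$. Consider
\[
\Phi(\theta')=\big(\rho'-\rho,\ \Xi_\rho B'(\rho)v_\rho\big)_{\rho\in\Rc^+}\in\prod_{\rho\in\Rc^+}\K_\rho^{1+q-k_\rho},\qquad\Phi(\theta)=0 .
\]
We claim that $\Phi$ is a submersion at $\theta$. Take any $\dot\rho\in\K_\rho$ and $\dot v_\rho\in\K_\rho^q$, $\rho\in\Rc^+$. For small $t$, the conditions $A^t(\rho+t\dot\rho)(v_\rho+t\dot v_\rho)=0$ are linear equations of full rank for $A^t$. So they hold along a smooth curve $\theta^t$ through $\theta$. Since $I(\theta^t,\vt_j(\theta^t))<\infty$, the coefficient matrix $B^t$ of $\vt_j(\theta^t)$ satisfies the same equations. Differentiating them, we find that the derivative of $\Phi$ along the curve is
\[
\big(\dot\rho,\ -\Xi_\rho\,\partial_zB(\rho)v_\rho\,\dot\rho-\Xi_\rho B(\rho)\dot v_\rho\big)_{\rho\in\Rc^+}.
\]
As $\Xi_\rho B(\rho)$ is surjective, the claim follows.

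Next we show that, for $\theta'$ near $\theta$,
\begin{equation}\label{Schur}
|B'(\rho)v_\rho|\le C\big(|\Xi_\rho B'(\rho)v_\rho|+|\rho'-\rho|^{m_\rho}\big).
\end{equation}
Choose an invertible square block of size $q-k_\rho$ within the selected rows of $B(\rho)$. The same block of $B'(\rho)$ has a bounded inverse. Block elimination writes each remaining row of $B'(\rho)$ as a bounded combination of the selected rows plus a row of the Schur complement, padded with zeros. The entries of the Schur complement are, up to sign, minors of $B'(\rho)$ of size $q-k_\rho+1$ divided by the determinant of the block. By \eqref{Smith}, the corresponding minors of $B'(z)$ vanish to order at least $m_\rho$ at $\rho'$. Their coefficients are bounded, so \eqref{Schur} follows.

Complete $\Phi$ to a $C^1$ coordinate system centered at $\theta$. Let $\mathcal W_n$ be the set where
\[
|\rho'-\rho|\le|\rho|^{-n/m_\rho}e^{-2\delta n},\qquad |\Xi_\rho B'(\rho)v_\rho|\le|\rho|^{-n}e^{-2\delta n}\qquad(\rho\in\Rc^+)
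\]
and the remaining coordinates are at most $e^{-2\delta n}$ in modulus. A nonreal $\rho\in\Rc^+$ contributes complex coordinates, which accounts for both $\rho$ and $\bar\rho$. Hence the measure of $\mathcal W_n$ is at least
\[
c\,e^{-2\delta n\dim\Theta}\prod_{\rho\in\Rc}|\rho|^{-n(1/m_\rho+q-k_\rho)}=c\exp\{-n(qh-\kappa(\theta,\vt)+2\delta\dim\Theta)\}.
\]
By \eqref{Schur} and the Lipschitz continuity of $\vt_j$, we have $\vt_j(\mathcal W_n)\subset\Bc_n(\vt,\delta)$ for large $n$. With $\delta$ small, Lemma~\ref{Lem:LLR}(ii) gives w.o.p.
\[
g_{j,n}\ge p_{\theta,n}\exp\{-n(J_j(\theta)+qh+2\eps)\}.
\]
Combine this with Lemma~\ref{Lem:LLR}(iii) and take $3\eps<x-J_j(\theta)$.
\end{proof}

\begin{thm}\label{Th:LBae}
Let the hypotheses be closed and semialgebraic. Let $(T_\nu,d_\nu)\in\mathbb C(\bm\alpha^{(\nu)})$, $\nu=1,2,\dots$, be any sequence of tests whose levels satisfy \eqref{regime}, with $a_\nu=|\log\alpha_{\max}^{(\nu)}|$ such that $a_\nu/\log\nu\to\infty$. Then for a.e.\ $\theta$,
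\begin{equation}\label{LBprob}
\lim_{\nu\to\infty}\Pb_\theta(T_\nu>ya_\nu)=1\quad\text{for every } y<F^J(\theta),
\end{equation}
and therefore
\[
\liminf_{\nu\to\infty}\Eb_\theta[(T_\nu/a_\nu)^r]\ge F^J(\theta)^r .
\]
\end{thm}

\begin{proof}
Fix $i\neq j$ and positive rationals $x,y$ with $xy<c_{ji}$, and let $n=n_\nu=\lfloor ya_\nu\rfloor$. By \eqref{change} with $f_n=g_n$ and $\bar f_n=g_{j,n}$,
\[
\int\Pb_\theta\big(T_\nu\le n,\ d_\nu=i,\ g_n\le e^{xn}g_{j,n}\big)w(\theta)\,d\theta\le e^{xn}\alpha_{ji}^{(\nu)}\le e^{-ca_\nu}
\]
for large $\nu$. The right-hand side is summable in $\nu$, so the probability under the integral tends to zero for a.e.\ $\theta$. By Lemma~\ref{Lem:LF}, $\Pb_\theta(T_\nu\le ya_\nu,d_\nu=i)\to0$ for a.e.\ $\theta$ with $J_j(\theta)<x$. Discard the countable union of the exceptional sets over all $(i,j,x,y)$.

Now let $y$ be rational with $0<y<F^J(\theta)$. For each $i\in\Nc(\theta)$ there are $j\ne i$ and a rational $x>J_j(\theta)$ with $xy<c_{ji}$. A decision $i\notin\Nc(\theta)$ has probability at most $\alpha^{(\nu)}_{\max}$. Summing over $i$ proves \eqref{LBprob}, and Markov's inequality gives the moment bound.
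\end{proof}

\section{Asymptotic optimality of a spectral mixture rule}

\subsection{The spectral mixture sequential probability ratio test}

A fixed prior pays for learning every explosive mode to exponential accuracy. To reject a particular model $B$, however, this accuracy is needed only among the alternatives whose explosive modes $B$ nearly reproduces. We therefore let the prior depend on $B$, and draw the modes from the approximate null vectors of $B(z)$.

Let $\mathcal D$ be the countable family consisting of the real intervals with rational endpoints and the discs with rational center and radius that lie in the open upper half-plane. For $\Delta\in\mathcal D$, let $\K$ be the real field if $\Delta$ is an interval and the complex field otherwise. For an integer $l\ge1$, let $Q_{B,\Delta,l}$ be the law on $\Delta\times\K^q$ with density proportional to
\begin{equation}\label{Q}
\exp\{-|v|^2-e^{2l}|B(z)v|^2\}.
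\end{equation}
The prior $\pi_B$ is the law of the point $(A'',\Sigma')$ produced by the following independent draws.
\begin{enumerate}
\item Draw $\sigma\in\{0,1,\dots\}$ with probabilities $2^{-\sigma-1}$.
\item For $i=1,\dots,\sigma$, draw $\Delta_i$ from a fixed law that charges every member of $\mathcal D$, draw $l_i\ge1$ with probabilities $1/[l(l+1)]$, and draw $(z_i,v_i)$ from $Q_{B,\Delta_i,l_i}$.
\item Draw $(A',\Sigma')$ from $w$. Let $A''$ be the real matrix nearest to $A'$ in Euclidean norm such that $A''(z_i)v_i=0$ for all $i\le\sigma$. If there is none, let $A''=A'$.
\end{enumerate}
Define
\begin{equation}\label{stat}
\Lambda^\star_\vt(n)=\frac{\int p_{\theta',n}\,\pi_B(d\theta')}{p_{\vt,n}},\qquad
\lambda^\star_j(n)=\inf_{\vt\in\Theta_j}\log\Lambda^\star_\vt(n).
\end{equation}
The density of $Q_{B,\Delta,l}$ is continuous in $B$. By Fatou's lemma $\Lambda^\star_\vt(n)$ is jointly lower semicontinuous in $\vt$ and the data, so its infimum over the $\sigma$-compact set $\Theta_j$ is measurable. Given thresholds $a_{ji}$, let
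\begin{equation}\label{test}
T_i=\inf\{n\ge1:\ \lambda^\star_j(n)\ge a_{ji}\ \text{ for all }j\ne i\},\qquad T_\star=\min_{i\in\Nc_0}T_i,
\end{equation}
and let $d_\star$ be the smallest $i$ with $T_i=T_\star$. We call $(T_\star,d_\star)$ the \emph{spectral mixture SPRT} (SMSPRT).

\subsection{Error probabilities of the SMSPRT}

\begin{lemma}\label{Lem:PE}
For all $i\ne j$ and all $\vt\in\Theta_j$, regular or not, $\Pb_\vt(d_\star=i)\le e^{-a_{ji}}$. Hence $a_{ji}=|\log\alpha_{ji}|$ places the SMSPRT in $\class$.
\end{lemma}

\begin{proof}
Under $\Pb_\vt$ the process $\Lambda^\star_\vt(n)$ is a nonnegative martingale with mean one. On $\{d_\star=i\}$ it reaches $e^{a_{ji}}$. Apply Ville's inequality.
\end{proof}

The proof is valid for any family of priors $\pi_B$. From now on $a_{ji}=|\log\alpha_{ji}|$.

\subsection{First-order asymptotic optimality of the SMSPRT}

The key estimate concerns the mass that $\pi_B$ places near the true parameter. Its second part is uniform in $B$, although the Jordan structure of $B$ is not locally constant.

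\begin{lemma}\label{Lem:mass}
Let $\theta$ be regular. There is a constant $C_0=C_0(p,q)$ such that the following hold for all sufficiently small $\delta>0$.
\begin{enumerate}
\item[(i)] For all large $n$ and all $B$, $\pi_B(\Bc_n(\theta,\delta))\ge\exp\{-n(qh+C_0\delta)\}$.
\item[(ii)] Every $\vt_0$ with $I(\theta,\vt_0)<\infty$ has a neighborhood $O$, independent of $\delta$, such that for all large $n$ and all $\vt\in O$ satisfying \eqref{fit},
\[
\pi_B(\Bc_n(\theta,\delta))\ge\exp\{-n(\kappa(\theta,\vt_0)+C_0\delta)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $\sigma=0$ shows that $\pi_B$ dominates $\frac12w(\theta')\,d\theta'$. Since $A'(\rho)v_\rho=(A-A')u_\rho$, linear independence shows that $\Bc_n(\theta,\delta)$ has measure at least $c\exp\{-n(qh+\delta\dim\Theta)\}$.

(ii) Fix $\rho\in\Rc^+$. Let $k=k_\rho(\vt_0)$ and $m=m_\rho(\vt_0)$, and let $\beta\in\{1,2\}$ be the real dimension of $\K_\rho$. By \eqref{Smith} we can choose a minor $f_0$ of size $q-k$ and a minor $f_1$ of size $q-k+1$ such that, for the matrix of $\vt_0$, $f_0(\rho)\ne0$ and $f_1$ has a zero of order exactly $m$ at $\rho$. If $k=q$, take $f_0=1$. Choose a closed disc centered at $\rho$ on which $f_0$ has no zero and $f_1$ has no other zero. Choose $\Delta\in\mathcal D$ inside this disc, with $\rho$ in its interior relative to $\K_\rho$.

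Let $O$ be a small bounded neighborhood of $\vt_0$ and let $\vt\in O$. From now on $f_0$ and $f_1$ denote the same minors of $B(z)$. Then $|f_0|\ge c$ on the disc. By Rouch\'e's theorem $f_1$ has exactly $m$ zeros $\zeta_1,\dots,\zeta_m$ in the disc. The quotient $f_1/\prod_i(z-\zeta_i)$ has no zero in the disc and is bounded below on its boundary, hence also inside. Thus
\[
|f_1(z)|\ge c\min_i|z-\zeta_i|^m,\qquad z\in\Delta,
\]
with $c$ uniform on $O$.

Put $l=\lfloor n(\log|\rho|-\delta)\rfloor$, $\tau=e^{-l}$ and $\eta=|\rho|^{-n}e^{-2\delta n}$. By the Cauchy--Binet formula,
\[
\det\big(\Id+\tau^{-2}B(z)^*B(z)\big)\ge\tau^{-2(q-k)}\big(|f_0(z)|^2+\tau^{-2}|f_1(z)|^2\big).
\]
Integrating \eqref{Q} first in $v$, we see that its total mass is at most
\begin{equation}\label{normalizer}
C\tau^{\beta(q-k)}\sum_{i=1}^m\int_\Delta\min\Big\{1,\frac{\tau}{|z-\zeta_i|^m}\Big\}^\beta dz\le Cl\,\tau^{\beta(q-k+1/m)} .
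\end{equation}
For $\beta=1$ we used $|z-\zeta_i|\ge|z-\operatorname{Re}\zeta_i|$.

Let $\mathcal T_\rho$ be the set of pairs $(z,\,bv_\rho+y)\in\K_\rho\times\K_\rho^q$ with
\[
|z-\rho|\le\eta,\qquad|b-1|\le\tfrac12,\qquad y\perp v_\rho,\qquad|y|\le\eta .
\]
For large $n$ it lies in $\Delta\times\K_\rho^q$, and its measure is at least $c\eta^{\beta q}$. On $\mathcal T_\rho$, condition \eqref{fit} gives $|B(z)v|\le C\tau$, so \eqref{Q} is bounded below by a positive constant. By \eqref{normalizer},
\[
Q_{B,\Delta,l}(\mathcal T_\rho)\ge\frac cl\Big(\frac{\eta^q}{\tau^{q-k+1/m}}\Big)^\beta\ge\frac cn\,|\rho|^{-\beta n(k-1/m)}e^{-3\beta q\delta n}.
\]

Now consider the following event in the construction of $\pi_B$. We have $\sigma=|\Rc^+|$. The $i$th draw uses the $\Delta$ and $l$ just chosen for the $i$th root $\rho\in\Rc^+$, and yields a point $(z_\rho,b_\rho v_\rho+y_\rho)\in\mathcal T_\rho$. Finally, $|(A',\Sigma')-\theta|\le e^{-2\delta n}$. Each choice of $l$ has probability at least $c/n^2$. So for a suitable $C_0$ and large $n$, this event has probability at least $\exp\{-n(\kappa(\theta,\vt_0)+C_0\delta)\}$.

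On this event put $\hat v_\rho=v_\rho+y_\rho/b_\rho$. The constraints on $A''$ are $A''u(z_\rho,\hat v_\rho)=z_\rho^p\hat v_\rho$, and $A'$ violates them by $O(e^{-2\delta n})$. The vectors $u(z_\rho,\hat v_\rho)$ converge to $u_\rho$, so the constraints are of full rank uniformly in $n$. Hence $|A''-A'|=O(e^{-2\delta n})$. Moreover,
\[
|A''(\rho)v_\rho|=|A''(\rho)v_\rho-A''(z_\rho)\hat v_\rho|=O(|\rho|^{-n}e^{-2\delta n}),
\]
and the same holds for $\bar\rho$. Thus $(A'',\Sigma')\in\Bc_n(\theta,\delta)$ for large $n$.
\end{proof}

\begin{thm}\label{Th:UB}
For arbitrary closed hypotheses and every regular $\theta$,
\[
\limsup_{\alpha_{\max}\to0}\Eb_\theta[(T_\star/a)^r]\le F^J(\theta)^r .
\]
\end{thm}

\begin{proof}
We first show that for every $x<J_j(\theta)$,
\begin{equation}\label{growth}
\lambda_j^\star(n)\ge xn\quad\text{w.o.p.}
\end{equation}
Choose $\eps>0$ with $3\eps<J_j(\theta)-x$, and a small $\delta$ with $C_0\delta\le\eps$. By Lemma~\ref{Lem:LLR}(ii) applied at the point $\theta$ itself, w.o.p.\ for all $\vt$,
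\begin{equation}\label{decomp}
\log\Lambda^\star_\vt(n)\ge\lambda_{\theta,\vt}(n)-\eps n+\log\pi_B(\Bc_n(\theta,\delta)).
\end{equation}
Let $K=x+qh+2\eps$. If $\lambda_{\theta,\vt}(n)>Kn$, then \eqref{decomp} is at least $xn$ by Lemma~\ref{Lem:mass}(i).

To treat the other $\vt\in\Theta_j$, consider the compact set $\Theta_j\cap\{I(\theta,\cdot)\le K\}$. For each of its points $\vt_0$, take an open neighborhood $O(\vt_0)$ as in Lemma~\ref{Lem:mass}(ii). Shrink it so that its closure misses the compact set $\{I(\theta,\cdot)\le I(\theta,\vt_0)-\eps\}$. Lemma~\ref{Lem:LLR}(i), applied to the complement of this closure, shows that w.o.p.
\[
\lambda_{\theta,\vt}(n)>n(I(\theta,\vt_0)-\eps)\quad\text{for all }\vt\in O(\vt_0).
\]
Take a finite subcover, and apply Lemma~\ref{Lem:LLR}(i) to its union with $\Theta\setminus\Theta_j$. W.o.p.\ every $\vt\in\Theta_j$ with $\lambda_{\theta,\vt}(n)\le Kn$ satisfies \eqref{fit} and lies in one of the finitely many $O(\vt_0)$. For such $\vt$, Lemma~\ref{Lem:mass}(ii) shows that \eqref{decomp} is at least
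\[
n\big(I(\theta,\vt_0)-\kappa(\theta,\vt_0)-3\eps\big)\ge n(J_j(\theta)-3\eps)\ge xn .
\]
This proves \eqref{growth}.

Now let $y>F^J(\theta)$, and let $i$ attain the minimum defining $F^J(\theta)$. For $j\ne i$ choose $x_j<J_j(\theta)$ with $x_jy>c_{ji}$. If $a$ is large and $n\ge ya$, then $x_jn\ge a_{ji}$, so
\[
\Pb_\theta(T_\star>n)\le\sum_{j\ne i}\Pb_\theta(\lambda_j^\star(n)<x_jn)\le Ce^{-cn},
\]
with $c$ and $C$ independent of $\bm\alpha$. Summing the tail gives $\Eb_\theta[T_\star^r]\le(ya+1)^r+o(1)$. Let $y\downarrow F^J(\theta)$.
\end{proof}

Combining the lower and upper bounds gives the main result.

\begin{thm}\label{Th:AO}
Let the hypotheses be closed.
\begin{enumerate}
\item[(i)] For every regular $\theta$,
\[
\inf_{\Dsf\in\class}\Eb_\theta[(T/a)^r]\to F^I(\theta)^r .
\]
The SMSPRT satisfies \eqref{AO} at every regular $\theta$ with $F^J(\theta)=F^I(\theta)>0$. The equality $F^J(\theta)=F^I(\theta)$ holds whenever $\theta$ has no explosive root, and at all regular $\theta$ if the hypotheses contain only regular points.
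\end{enumerate}
Assume in addition that the hypotheses are semialgebraic.
\begin{enumerate}
\item[(ii)] For a.e.\ $\theta$,
\[
\Eb_\theta[(T_\star/a)^r]\to F^J(\theta)^r<\infty .
\]
For any sequence of tests as in Theorem~\ref{Th:LBae}, compared with the SMSPRT at the same levels,
\[
\liminf_{\nu\to\infty}\frac{\Eb_\theta[T_\nu^r]}{\Eb_\theta[T_\star^r]}\ge1\quad\text{for a.e.\ $\theta$ with }F^J(\theta)>0 .
\]
\item[(iii)] A family of tests satisfying \eqref{AO} at a.e.\ $\theta$ with $F^I(\theta)>0$ exists if and only if $F^J=F^I$ a.e. In particular, if $F^J>F^I$ on a set of positive measure, then no uniformly asymptotically optimal test exists.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The lower bound is Theorem~\ref{Th:LBpoint}. For the upper bound, replace every $\pi_B$ in \eqref{stat} by the point mass at $\theta$. The resulting test is in $\class$. Its statistics are $\inf_{\vt\in\Theta_j}\lambda_{\theta,\vt}(n)$, and by Lemma~\ref{Lem:LLR}(i) they exceed $xn$ w.o.p.\ for every $x<I_j(\theta)$. The last paragraph of the proof of Theorem~\ref{Th:UB} now applies with $I_j$ in place of $J_j$. The remaining claims follow from Theorem~\ref{Th:UB} and the fact that $\kappa=0$ if $\Rc$ is empty or $\vt$ is regular.

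(ii) Apply Theorem~\ref{Th:LBae} to the SMSPRT with thresholds $c_{ji}\nu$. The time $T_\star$ is nondecreasing in the thresholds. So for general levels it is at least the stopping time with $\nu=\lfloor\min_{i\neq j}a_{ji}/c_{ji}\rfloor\sim a$. This gives the lower limit, and Theorem~\ref{Th:UB} gives the upper one. Finiteness is in Lemma~\ref{Lem:info}. The second claim follows from Theorem~\ref{Th:LBae}.

(iii) If $F^J=F^I$ a.e., use the SMSPRT. Conversely, restrict the given family to a sequence of levels with $a_\nu\ge\nu$. Part (i) and Theorem~\ref{Th:LBae} give $F^J\le F^I$ a.e.\ on $\{F^I>0\}$. Elsewhere both functions vanish.
\end{proof}

When $F^I(\theta)=0$, Theorem~\ref{Th:UB} says only that the sample size is $o(a)$. For compact hypotheses and generic $\theta$ we can give its exact order. With the convention $\max\varnothing=1$, let
\[
\varrho(\theta)=\max_{i\in\Nc(\theta)}\ \min_{j\ne i}\ \min_{\vt\in\Theta_j}\ \max\{|\rho|:\ \rho\in\Rc,\ B(\rho)v_\rho\ne0\}.
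\]
For generic $\theta$, $F^I(\theta)=0$ if and only if $\varrho(\theta)>1$.

\begin{thm}\label{Th:fast}
If the hypotheses are compact, $\theta$ is generic and $F^I(\theta)=0$, then
\[
\Eb_\theta[T_\star^r]\sim\Big(\frac{\log a}{2\log\varrho(\theta)}\Big)^r\sim\inf_{\Dsf\in\class}\Eb_\theta[T^r].
\]
\end{thm}

\begin{proof}
Write $\varrho=\varrho(\theta)$, let $i$ attain the outer maximum, and let $j\ne i$. By compactness, $\max_{|\rho|\ge\varrho}|B(\rho)v_\rho|\ge c$ on $\Theta_j$. By \eqref{residual} and \eqref{LLR}, for small $\eta$, w.o.p.\ $\inf_{\vt\in\Theta_j}\lambda_{\theta,\vt}(n)\ge\varrho^{2n}e^{-3\eta n}$. By \eqref{decomp} and Lemma~\ref{Lem:mass}(i), $\lambda_j^\star(n)\ge\varrho^{2n}e^{-3\eta n}-Cn$ w.o.p. Hence, if $y>1/(2\log\varrho)$ and $a$ is large, then $\Pb_\theta(T_\star>n)\le Ce^{-cn}$ for all $n\ge y\log a$. This gives the upper bound.

Conversely, for each $i\in\Nc(\theta)$ there are $j\ne i$ and $\vt\in\Theta_j$ with $Du_\rho=0$ whenever $|\rho|>\varrho$. By \eqref{gauss}, w.o.p.\ $\lambda_{\theta,\vt}(n)\le\varrho^{2n}e^{3\eta n}$. If $0<y<1/(2\log\varrho)$, $n=\lfloor y\log a\rfloor$ and $\eta$ is small, this is at most $a/2$. By \eqref{change} with $b=a/2$, $\Pb_\theta(T\le n)\to0$ uniformly over $\class$, as in the proof of Theorem~\ref{Th:LBpoint}.
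\end{proof}

Together, Theorems~\ref{Th:AO} and \ref{Th:fast} give the exact first-order behavior of the sample size at a.e.\ $\theta$ when the hypotheses are compact and semialgebraic.

\section{Mixture, adaptive and generalized likelihood ratio rules}\label{s:classical}

Let $f_1,f_2,\dots$ be probability densities of the successive samples, not depending on $\bm\alpha$. Consider the test \eqref{test} with $\lambda_j^\star(n)$ replaced by the logarithm of \eqref{classical}. This covers the MMSPRT with any proper prior and the AMSPRT with any estimator. Let $F^0$ be defined as in \eqref{F}, with the rates $(I_j(\theta)-qh(\theta))^+$. By \eqref{kappabound}, $F^0(\theta)>F^J(\theta)$ whenever $h(\theta)>0$ and $0<F^J(\theta)<\infty$.

\begin{thm}\label{Th:classical}
Suppose that such a test belongs to $\class$ and has thresholds $a_{ji}\sim|\log\alpha_{ji}|$. Then for a.e.\ $\theta$,
\[
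\liminf_{\alpha_{\max}\to0}\Eb_\theta[(T/a)^r]\ge F^0(\theta)^r .
\]
Moreover, $\Pb_\theta(T=\infty)\to1$ for a.e.\ $\theta\in\Theta_i$ such that $I_j(\theta)<qh(\theta)$ for some $j\ne i$.
\end{thm}

\begin{proof}
We have $\int\Pb_\theta(f_n>n^2g_n)w(\theta)\,d\theta\le n^{-2}$. So for a.e.\ $\theta$, $\Pb_\theta$-almost surely $f_n\le n^2g_n$ for all large $n$. By Lemma~\ref{Lem:LLR}(ii) and (iii), almost surely
\[
\limsup_{n\to\infty}\frac1n\log\frac{f_n}{\sup_{\vt\in\Theta_j}p_{\vt,n}}\le I_j(\theta)-qh .
\]
If $y(I_j(\theta)-qh)^+<c_{ji}$, the probability that the logarithm of \eqref{classical} reaches $a_{ji}$ by time $ya$ therefore tends to zero. If $I_j(\theta)<qh$, this statistic is almost surely bounded above over all $n$, so the probability that it ever reaches $a_{ji}$ tends to zero. Decisions outside $\Nc(\theta)$ have vanishing probability, and both claims follow.
\end{proof}

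Now let $N=1$. The GLR test uses the statistics $\hat\lambda_j(n)=\log(\sup_\Theta p_{\vt,n}/\sup_{\Theta_j}p_{\vt,n})$, starting from a fixed time after which they are almost surely finite. It rejects $\Hyp_j$ as soon as $\hat\lambda_j(n)\ge b_j$, where the thresholds $b_0,b_1$ are constant in time.

\begin{thm}\label{Th:GLR}
Let the two hypotheses be closed and semialgebraic. Suppose that the set $\{\theta\in\Theta_1:I_0(\theta)<\infty\}$ has positive measure, and let $\gamma\in[1,\infty]$ be the essential supremum of $I_0/J_0$ on it. For any thresholds that place the GLR test in $\class$, and at every regular point $\theta$ of this set,
\[
\liminf_{\alpha_{\max}\to0}\Eb_\theta[(T/a)^r]\ge\big(\gamma F^I(\theta)\big)^r .
\]
\end{thm}

\begin{proof}
We have $\hat\lambda_0(n)=\inf_{\Theta_0}\lambda_{\theta,\vt}(n)-\inf_\Theta\lambda_{\theta,\vt}(n)$. By Lemma~\ref{Lem:LLR}(i) and (ii), $\hat\lambda_0(n)/n\to I_0(\theta)$ almost surely at every regular point of the set.

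Suppose that $b_0\le ba$ along some sequence of levels, where $0<b<\gamma c_{01}$. Pass to a subsequence with $a_\nu\ge\nu$. Then $\Pb_\theta(T\le ya)\to1$ for every $y>b/I_0(\theta)$. But $b/I_0(\theta)<c_{01}/J_0(\theta)=F^J(\theta)$ on a set of positive measure, which contradicts \eqref{LBprob}. Hence $\liminf b_0/a\ge\gamma c_{01}$.

It follows that for $y<\gamma c_{01}/I_0(\theta)$, the probability of rejecting $\Hyp_0$ by time $ya$ tends to zero. The probability of rejecting $\Hyp_1$ is at most $\alpha_{10}$. Markov's inequality completes the proof.
\end{proof}

\section{Examples}

In all three examples $N=1$, $\alpha_{01}=\alpha_{10}=e^{-a}$, the noise covariance is unknown, and a small $\delta_0>0$ defines the indifference zone. Minimizing $I$ over $S$ for fixed $B$ gives $\frac12\log\det(\Sigma^{-1}\oint G\Sigma G^*)$. We consider the open set of interior points of $\Theta_1$ that have two real roots with $|\rho|>1>|\mu|$, and write
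\[
\iota=\frac12\log\Big(1+\frac{(\mu-1/\rho)^2}{1-\mu^2}\Big)=\frac12\log\Big(1+\frac{(\rho-\mu)^2}{1-\mu^2}\Big)-\log|\rho| .
\]

\subsection{Example 1: Testing for oscillations in a scalar autoregression}

Let $q=1$ and $p=2$. We test complex roots against real ones:
\[
\Theta_0=\{A_1^2+4A_2\le0\},\qquad\Theta_1=\{A_1^2+4A_2\ge\delta_0\}.
\]
The only polynomial in $\Theta_0$ that vanishes at $\rho$ is $B(z)=(z-\rho)^2$. For it $k_\rho=1$, $m_\rho=2$ and $G(z)=(z-\rho)/(z-\mu)$. Hence
\[
I_0=\iota+\log|\rho|,\qquad J_0=\iota+\tfrac12\log|\rho|,\qquad I_0-h=\iota .
\]
By Theorem~\ref{Th:AO}(iii), no uniformly asymptotically optimal test exists.

Near $(\rho,\mu)=(2,0)$, a test tailored to one point needs about $1.24\,a$ observations at that point. The best that one test can achieve almost everywhere is about $2.18\,a$, and the SMSPRT achieves it. The MMSPRT and AMSPRT need at least about $8.96\,a$ almost everywhere. Since $\iota=0$ on the curve $\mu=1/\rho$, we have $\gamma=2$. So by Theorem~\ref{Th:GLR}, the GLR test needs asymptotically at least twice the optimal sample size even at the \emph{stable} points of $\Theta_1$, where the SMSPRT is asymptotically optimal.

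\subsection{Example 2: Testing for a common growth rate}

Let $q=2$ and $p=1$. Let $\Theta_0$ say that $A$ is a multiple of $\Id$, so that two series grow at a common rate and do not drive each other. Let $\Theta_1$ say that $A$ is at distance at least $\delta_0$ from these matrices. The only competitor with finite $I$ is $B=\rho\Id$, for which $k_\rho=2$ and $m_\rho=1$. If $\Pi$ is the spectral projector of $A$ at $\mu$, then $G_l=(\mu-\rho)\mu^{l-1}\Pi$ for $l\ge1$. Hence
\[
I_0=\frac12\log\Big(1+\tr(\Sigma^{-1}\Pi\Sigma\Pi^\top)\frac{(\rho-\mu)^2}{1-\mu^2}\Big),\qquad J_0=I_0-\log|\rho| .
\]
For diagonal $A$ and $\Sigma$ this gives $J_0=\iota$, which vanishes at $\mu=1/\rho$, while $I_0=\log|\rho|$ there. Both functions are continuous. So for every $K$ there is an open set on which $F^J>KF^I$, and the price of not knowing $\theta$ is unbounded. Here $\gamma=\infty$, and the GLR test has $\Eb_\theta[T]/a\to\infty$ at every stable point of $\Theta_1$.

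\subsection{Example 3: Testing the order of an autoregression}

Let $q=1$, $p=2$, $\Theta_0=\{A_2=0\}$ and $\Theta_1=\{|A_2|\ge\delta_0\}$. The only competitor with finite $I$ is $B(z)=z(z-\rho)$, so
\[
I_0=J_0=-\tfrac12\log(1-\mu^2).
\]
The SMSPRT satisfies \eqref{AO} at all these points. By Theorem~\ref{Th:classical}, at almost all of them with $\rho^2(1-\mu^2)>1$, the probability that the MMSPRT or the AMSPRT ever stops tends to zero.

\section{Concluding remarks}

1. The same rate governs tests with a fixed sample size. Let $\Theta_j$ be closed and semialgebraic. By Lemma~\ref{Lem:LF} and the proof of Theorem~\ref{Th:LBae}, any sequence of tests of $\Hyp_j$ based on $n$ observations at level $e^{-xn}$ has power tending to zero at a.e.\ $\theta$ with $J_j(\theta)<x$. By \eqref{growth}, the test that rejects when $\lambda_j^\star(n)\ge xn$ has power tending to one at every regular $\theta$ with $J_j(\theta)>x$. So Bahadur's bound $2I_j(\theta)$ on the exact slope \cite{Bahadur} is not attainable almost everywhere in Examples 1 and 2.

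2. The exceptional set in Theorem~\ref{Th:LBae} cannot be removed, since by Theorem~\ref{Th:AO}(i) the bound $F^I$ is attainable at any preassigned regular point. For the same reason, on a hypothesis of measure zero we claim no lower bound beyond Theorems~\ref{Th:LBpoint} and \ref{Th:fast}.

3. The error probabilities of the SMSPRT are controlled at all parameter points, but we make no claim about its sample size on the null set where the true model has a repeated explosive root. When $F^I(\theta)=0$ and either $\theta$ has a unit root or the hypotheses are not compact, we have shown only that the sample size is $o(a)$. Non-Gaussian noise and the efficient computation of \eqref{stat} are not treated here.

\end{document}
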